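\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CLV}{\mathrm{CLV}}

\title{Product Ranking with Unknown Patience:\\ Tight Bounds against a Clairvoyant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a retailer should rank products for a customer who reads the list from the top and stops when she buys or runs out of patience. The benchmark is a clairvoyant who learns her patience before choosing the ranking. For attention spans with an increasing failure rate, Chen, Li and Yang showed that the best guarantee lies between $1/e$ and $1/2$. We prove that it equals $1/2$ and that a sorting rule attains it. More generally, if the expected remaining patience never exceeds $\beta$ times the expected initial patience, then the best guarantee is exactly $1/(2+\ln\beta)$, for every $\beta\ge1$. This remains true when products differ in the patience they consume and when the customer may continue after a purchase. For arbitrary attention spans on $M$ positions, the best guarantee is $(1+o(1))\ln\ln M/\ln M$. The proofs build on the cut-and-shift argument that Tang and Yuan used for multi-stage assortment optimization.
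\end{abstract}

\section{Introduction}
This paper determines how much revenue a retailer loses in product ranking by not knowing the customer's patience. The input is a set of products, each with a price and a purchase probability, together with the distribution of the customer's attention span. The retailer chooses a ranking. The customer views the products in order, buys the first one that satisfies her, and leaves empty-handed if her span ends first. An impatient customer is best served by products that are likely to sell, whereas a patient one should first be shown expensive products that rarely sell. A \emph{clairvoyant} sees the span and tailors the ranking to it. \citet{chen} proved that, for spans with an increasing failure rate (IFR), one ranking can always earn a $1/e$ fraction of the clairvoyant's revenue, and that no guarantee above $1/2$ is possible. The exact value was left undetermined. We obtain three results.

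1. We \textbf{close the gap between $1/e$ and $1/2$}. The value is $1/2$ (Corollary~\ref{cor:half}). It is attained by the better of two rankings: the best single product, and the products sorted by their surplus over a threshold. IFR can be weakened to ``new better than used in expectation'' (NBUE), and each product may have its own patience cost and exit probability.

2. We find the \textbf{exact guarantee beyond NBUE}. Let $\beta$ bound the ratio of the expected remaining patience to the expected initial patience, so that $\beta=1$ is the NBUE case. For every $\beta\ge1$, the best guarantee is exactly $1/(2+\ln\beta)$ (Theorems~\ref{thm:main} and~\ref{thm:tight}). It is attained in polynomial time for unit patience costs, and within a factor $1-\epsilon$ for general costs.

3. We find the \textbf{sharp rate for arbitrary attention spans}. With $M$ positions and no assumption on the distribution, the clairvoyant's worst-case advantage is a factor $(1+o(1))\ln M/\ln\ln M$ (Theorem~\ref{thm:M}).

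\paragraph{Related Works}
The closest work is \citet{chen}. Their algorithm uses a ranking that is optimal for one well-chosen span, and such a ranking is one of our two candidates when $\beta>1$. The model goes back to sponsored search \citep{aggarwal,kempe}. Against the weaker benchmark of the best non-clairvoyant ranking, \citet{kempe} obtain $1/4-\epsilon$ and \citet{brubach} obtain $1/2$, both for arbitrary spans. \citet{brubach} also show that arbitrary spans admit no constant guarantee against the clairvoyant. Our second and third results quantify that impossibility. \citet{gallego} use the NBUE condition in a different model, where the customer chooses only after she has finished browsing. \citet{penumatsa} treat IFR deadlines in sequential pricing by planning for the median deadline.

Our starting point is the technical lemma of \citet{tang}, which has a precursor in \citet{kempe}. They cut an optimal sequence of assortments where the probability of having enough patience drops to $\rho$, and they shift the tail to the front. Because patience wears out and repeated exposures lose their appeal, the tail was worth at most $\rho$ times the whole sequence. They then return the better of two candidates, one of which solves a budgeted problem. We apply this cut to a sequence of \emph{surpluses}, at the random position where the customer buys. The surplus lost behind the cut is then paid for by the purchase.

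Splitting revenue into a threshold and a surplus is standard in prophet inequalities \citep{samuelcahn}. For i.i.d.\ values and a random horizon, the factor $1/2$ is due to \citet{alijani} under IFR, and to \citet{giam} for larger classes. Those results do not cover unequal products: \citet{alijani} show that unequal values in a prescribed order admit no constant. Our hard instances use widely separated time scales, in the spirit of the impossibility results of \citet{hks}, \citet{alijani} and \citet{brubach}.

\section{Cascade Model and Problem Formulation}
We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$.

\subsection{Cascade Model with a Patience Budget}
There are $n$ products. When product $i$ is viewed, it yields expected revenue $v_i>0$, consumes $c_i>0$ units of patience, and makes the customer exit with probability $q_i\in[0,1]$, independently across products. Let $v_{\max}=\max_i v_i$. The customer has an independent patience budget $B>0$ with finite mean $\mu$, and $G(s)=\Pr[B>s]$. She views the next product if she has not exited and the patience consumed so far is less than $B$.

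\emph{Remark:} The model of \citet{chen} is the following special case, which we call the \emph{basic model}. All costs equal $1$, the budget $B$ is an integer (the attention span), and a product with price $r_i$ and purchase probability $\lambda_i$ has $v_i=\lambda_ir_i$ and $q_i=\lambda_i$. A limit of $M$ display positions is expressed by replacing $B$ with $\min\{B,M\}$. All our hard instances belong to the basic model.

\subsubsection{Feasible Ranking}
A ranking $\sigma=(i_1,\dots,i_k)$ is a sequence of distinct products. Given $\sigma$, define
\[
s_t=\sum_{u\le t}c_{i_u},\qquad \pi_t=\prod_{u<t}(1-q_{i_u}).
\]
Thus $s_0=0$, $\pi_1=1$ and $\pi_tq_{i_t}=\pi_t-\pi_{t+1}$.

\subsubsection{Expected Revenue}
The revenue of $\sigma$ at budget $b$, and its expected revenue, are
\[
R(\sigma,b)=\sum_{t\in[k]:\,s_{t-1}<b}\pi_tv_{i_t},\qquad
f(\sigma)=\E[R(\sigma,B)]=\sum_{t=1}^kG(s_{t-1})\,\pi_tv_{i_t}.
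\]
Let $V(\sigma)=R(\sigma,\infty)$ be the revenue under unlimited patience. Following \citet{tang}, we call $G(s_{t-1})$ the \emph{reachability} of position $t$.

\subsubsection{Clairvoyant Revenue}
The clairvoyant earns $R^*(b)=\max_\sigma R(\sigma,b)$ from a customer with budget $b$. Its expected revenue is $\CLV=\E[R^*(B)]$, which is at least $f(\sigma)$ for every $\sigma$.

\subsection{One Assumption}
Sections~\ref{sec:lemmas} and~\ref{sec:alg} use a parameter $\beta\ge1$.

\begin{assumption}\label{as:beta}
For every $s\ge0$, we have $\int_s^\infty G(u)\,du\le\beta\mu\,G(s)$. Equivalently, $\E[B-s\mid B>s]\le\beta\mu$ whenever $G(s)>0$.
\end{assumption}

Every bounded budget satisfies the assumption for some $\beta$. The case $\beta=1$ is the NBUE condition. It follows by integration from the ``new better than used'' inequality
\begin{equation}\label{eq:nbu}
G(s+u)\le G(s)G(u),
\end{equation}
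which is the ageing condition of \citet{tang}. When $B$ is integer-valued, Assumption~\ref{as:beta} needs to be checked only at integers $s$. An IFR attention span satisfies \eqref{eq:nbu} at integers $s,u$, and hence satisfies the assumption with $\beta=1$.

\subsection{Problem Formulation}
The retailer solves the following problem.
\begin{center}
\fbox{\textbf{P.0}\quad \emph{Maximize $f(\sigma)$ over all rankings $\sigma$.}}
\end{center}
We measure a solution by $f(\sigma)/\CLV$. The \emph{clairvoyance gap} of a class of instances is the supremum of $\CLV/\max_\sigma f(\sigma)$ over the class. Its reciprocal is the best possible guarantee.

\section{Technical Lemmas}\label{sec:lemmas}
The first lemma is our form of the cut-and-shift argument. Let $\alpha\ge0$ be a nonincreasing reward rate. Under \eqref{eq:nbu} we have $\alpha(s+u)G(s+u)\le G(s)\alpha(u)G(u)$. Shifting the part after $s$ to the front therefore shows that it is worth at most $G(s)$ times the whole. Assumption~\ref{as:beta} gives the same conclusion up to the factor $\beta$.

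\begin{lemma}[Cut and Shift]\label{lem:shift}
If $\alpha:[0,\infty)\to[0,\infty)$ is nonincreasing, then for every $s\ge0$,
\[
\int_s^\infty\alpha(u)G(u)\,du\le\beta\,G(s)\int_0^\infty\alpha(u)G(u)\,du .
\]
\end{lemma}
\emph{Proof:} Put $I=\int_0^sG$, $J=\int_s^\infty G$, $I'=\int_0^s\alpha G$ and $J'=\int_s^\infty\alpha G$. Monotonicity gives $I'\ge\alpha(s)I$ and $J'\le\alpha(s)J$, so $J'I\le I'J$. Adding $J'J$ to both sides and using $I+J=\mu$, we get $J'\mu\le(I'+J')J$. Finally, $J\le\beta\mu G(s)$ by Assumption~\ref{as:beta}. $\Box$

Taking $\alpha$ to be the indicator of $[0,M)$ shows that $\min\{B,M\}$ satisfies Assumption~\ref{as:beta} with the same $\beta$. Revenues need not decrease along a good ranking, so we will apply the lemma to a different quantity.

\begin{definition}\label{def:surplus}
For a threshold $\tau\ge0$, the \emph{surplus} of product $i$ is $a_i=v_i-\tau q_i$. The \emph{surplus ranking} $\sigma_\tau=(i_1,\dots,i_k)$ lists the products with $a_i>0$ in nonincreasing order of $a_i/c_i$. Let $\alpha_\tau(u)=a_{i_t}/c_{i_t}$ for $u\in[s_{t-1},s_t)$, and let $\alpha_\tau(u)=0$ for $u\ge s_k$. Define
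\[
A_\tau(b)=\int_0^b\alpha_\tau(u)\,du,\qquad
g(\tau)=\E[A_\tau(B)]=\int_0^\infty\alpha_\tau(u)G(u)\,du .
\]
\end{definition}

The greedy rule solves the fractional knapsack problem, so
\begin{equation}\label{eq:knap}
A_\tau(b)=\max\Big\{\sum_iy_i(v_i-\tau q_i):\ y\in[0,1]^n,\ \sum_ic_iy_i\le b\Big\}.
\end{equation}
In particular, $g$ is nonincreasing and $n$-Lipschitz. The next two lemmas use $g$ to bound our revenue from below and the clairvoyant's from above.

\begin{lemma}\label{lem:lower}
For every $\tau\ge0$, we have $f(\sigma_\tau)\ge\min\{g(\tau),\tau/\beta\}$.
\end{lemma}
\emph{Proof:} Toss the exit coins of all products of $\sigma_\tau$ in advance. Let $T$ be the first position whose coin says exit, with $T=\infty$ if there is none. Then $\Pr[T\ge t]=\pi_t$ and $\Pr[T=t]=\pi_tq_{i_t}$ for $t\in[k]$. Substituting $v_i=a_i+\tau q_i$ into $f$ gives $f(\sigma_\tau)=\E[\varphi(T)]$, where
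\[
\varphi(t)=\sum_{u\le t}G(s_{u-1})a_{i_u}+\tau G(s_{t-1})\quad(t\in[k]),\qquad
\varphi(\infty)=\sum_{u\le k}G(s_{u-1})a_{i_u}.
\]
We bound every value of $\varphi$. Since $G$ is nonincreasing, $G(s_{u-1})a_{i_u}\ge\int_{s_{u-1}}^{s_u}\alpha_\tau G$. Hence $\varphi(\infty)\ge g(\tau)$. For $t\in[k]$, put $z=\beta G(s_t)$. The function $\alpha_\tau$ is nonincreasing, so Lemma~\ref{lem:shift}, with the cut at $s_t$, yields
\[
\varphi(t)\ge\int_0^{s_t}\alpha_\tau G+\tau G(s_t)
\ge(1-z)^+g(\tau)+z\,\frac{\tau}{\beta}
\ge\min\{g(\tau),\tau/\beta\}.
\]
The last step uses $(1-z)^++z\ge1$. $\Box$

\begin{lemma}\label{lem:upper}
If $\tau\ge v_{\max}$, then $R^*(b)\le\tau+A_\tau(b)$ for every $b>0$. Consequently, $\E[(R^*(B)-\tau)^+]\le g(\tau)$.
\end{lemma}
\emph{Proof:} Consider any nonempty ranking $\sigma$, and let $j$ be its last position with $s_{j-1}<b$. Then
\[
R(\sigma,b)=\sum_{t<j}\pi_t(a_{i_t}+\tau q_{i_t})+\pi_jv_{i_j}
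\le\sum_{t<j}a_{i_t}^++\tau(1-\pi_j)+\tau\pi_j .
\]
The products before position $j$ have total cost less than $b$. By \eqref{eq:knap}, their positive surpluses sum to at most $A_\tau(b)$. $\Box$

\section{Approximate Solution}\label{sec:alg}
Lemma~\ref{lem:upper} controls the part of the clairvoyant's revenue above a threshold. To control the part below it, we use an auxiliary problem in which a ranking is credited only for customers who have enough patience to reach its last product.
\begin{center}
\fbox{\textbf{P.1}\quad \emph{Maximize $h(\sigma)=G(s_{k-1})\,V(\sigma)$ over nonempty rankings $\sigma=(i_1,\dots,i_k)$.}}
\end{center}
Let $h^*$ be the optimal value of \textbf{P.1}. We have $f(\sigma)\ge h(\sigma)$ for every nonempty $\sigma$, and rankings with one product show that $h^*\ge v_{\max}$. Our algorithm is called \emph{Ranking by Surplus or Reachability} (RSR).

\medskip\noindent\textbf{Description of RSR.}
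\begin{enumerate}
\item Find the root $\tau^*$ of $\tau=\beta g(\tau)$, and form the surplus ranking $\sigma'=\sigma_{\tau^*}$.
\item Compute a solution $\sigma''$ to \textbf{P.1}.
\item Output whichever of $\sigma'$ and $\sigma''$ has the larger expected revenue.
\end{enumerate}

The root exists and is unique, because $g$ is continuous, nonnegative and nonincreasing. For running times, we count arithmetic operations and evaluations of $G(s)$ and $\int_0^sG$. The function $g$ is affine between consecutive values of $\tau$ at which two indices $(v_i-\tau q_i)/c_i$ cross or one of them vanishes. There are $O(n^2)$ such values. Sorting them, running a binary search and solving one linear equation gives $\tau^*$ in $O(n^2\log n)$ time.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:beta} holds and that $h(\sigma'')\ge\kappa h^*$ for some $\kappa\in(0,1]$. Then RSR earns at least $\dfrac{\kappa}{2+\ln\beta}\,\CLV$.
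\end{theorem}
\emph{Proof:} Let $W=\max\{\tau^*/\beta,\,h^*\}$. Lemma~\ref{lem:lower} gives $f(\sigma')\ge\tau^*/\beta$, and $f(\sigma'')\ge\kappa h^*$. So RSR earns at least $\kappa W$, and it remains to prove $\CLV\le(2+\ln\beta)W$.

We first show that
\begin{equation}\label{eq:tail}
\Pr[R^*(B)>z]\le h^*/z\qquad\text{for every }z>0 .
\end{equation}
If no ranking has $V(\sigma)>z$, the left side is zero. Otherwise, choose such a ranking whose value $s$ of $s_{k-1}$ is smallest. Then $zG(s)\le h^*$. If $R^*(b)>z$, the part of an optimal ranking that is reachable with budget $b$ has $V>z$, and the patience consumed before its last product is less than $b$. Hence $b>s$. It follows that $\Pr[R^*(B)>z]\le G(s)$, which proves \eqref{eq:tail}.

Now set $\tau=\beta W$. Then $\tau\ge h^*\ge v_{\max}$ and $\tau\ge\tau^*$. By Lemma~\ref{lem:upper} and the monotonicity of $g$,
\begin{equation}\label{eq:above}
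\E[(R^*(B)-\tau)^+]\le g(\tau)\le g(\tau^*)=\tau^*/\beta\le W .
\end{equation}
By \eqref{eq:tail},
\begin{equation}\label{eq:below}
\E[\min\{R^*(B),\tau\}]\le\int_0^{\beta W}\min\{1,W/z\}\,dz=(1+\ln\beta)W .
\end{equation}
The left sides of \eqref{eq:above} and \eqref{eq:below} sum to $\CLV$. $\Box$

When $\beta=1$, there is no need to solve \textbf{P.1}.

\begin{corollary}\label{cor:half}
If $B$ is NBUE, and in particular if it is an IFR attention span, then the better of $\sigma_{\tau^*}$ and the best single product earns at least $\CLV/2$. This ranking can be computed in $O(n^2\log n)$ time.
\end{corollary}
\emph{Proof:} By Lemma~\ref{lem:lower}, the better ranking earns at least $\tau=\max\{\tau^*,v_{\max}\}$. By Lemma~\ref{lem:upper}, $\CLV\le\tau+g(\tau)\le\tau+g(\tau^*)=\tau+\tau^*\le2\tau$. $\Box$

For general $\beta$, Theorem~\ref{thm:main} and Lemma~\ref{lem:dp} below give the following.

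\begin{corollary}\label{cor:poly}
Under Assumption~\ref{as:beta}, some ranking earns at least $\CLV/(2+\ln\beta)$. With unit costs, RSR finds one in $O(n^3)$ time. With general costs, it earns at least $(1-\epsilon)\CLV/(2+\ln\beta)$ in time polynomial in the input size and $1/\epsilon$.
\end{corollary}

\subsection{A Dynamic Program for \textbf{P.1}}
We combine the ordering rule of \citet{aggarwal} and \citet{kempe} with standard rounding. Enumerate the last product $j$ of the ranking, and sort the other products in nonincreasing order of $v_i/q_i$, with $v_i/0=\infty$.

Process these products from last to first, maintaining a list of rankings that end with $j$. Each ranking is recorded as a pair $(c,z)$, where $c$ is its total cost excluding $j$ and $z$ is its value $V$. Initially the list contains only $(0,v_j)$. To process product $i$, keep every entry $(c,z)$ and add the entry
\[
\big(c+c_i,\ v_i+(1-q_i)z\big),
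\]
which corresponds to placing $i$ in front. Then group the entries by $\lfloor\log_{1+\epsilon/n}z\rfloor$ and retain one cheapest entry in each group. With unit costs, retain instead one entry of largest $z$ for each $c$. At the end, output the ranking that maximizes $G(c)z$ over all entries and all $j$.

\begin{lemma}\label{lem:dp}
For $\epsilon\in(0,1)$, the dynamic program returns a ranking $\sigma''$ with $h(\sigma'')\ge(1-\epsilon)h^*$ in time $O\big(n^3\epsilon^{-1}\log(2nv_{\max}/\min_iv_i)\big)$. With unit costs, it solves \textbf{P.1} exactly in $O(n^3)$ time.
\end{lemma}
\emph{Proof:} Permuting the products before the last one does not change $s_{k-1}$. If $v_iq_{i'}\ge v_{i'}q_i$, then the adjacent pair $(i,i')$ gives at least as large a value of $V$ as $(i',i)$. So some optimal ranking follows the sorted order before its last product $j$. Fix such a ranking.

We claim that, after $t$ products have been processed, some entry costs no more than the corresponding suffix of this ranking and has at least $(1+\epsilon/n)^{-t}$ times its value. The map $\psi(z)=v_i+(1-q_i)z$ is nondecreasing and satisfies $\psi(yz)\ge y\psi(z)$ for $y\in[0,1]$. Extending an entry therefore preserves the factor. Pruning does not raise the cost and loses at most one more factor $1+\epsilon/n$. The claim follows by induction, and $(1+\epsilon/n)^{-n}\ge1-\epsilon$. With unit costs, pruning loses nothing.

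All values lie in $[\min_iv_i,\,nv_{\max}]$, which bounds the number of groups. With unit costs, there are at most $n$ entries after pruning. There are at most $n^2$ list updates in total. $\Box$

\section{Tight Instances}
We now show that the ratio in Corollary~\ref{cor:poly} cannot be improved. The following instance of the basic model has integer parameters $L,m\ge0$, real parameters $\gamma\in(0,1]$, $K\ge1$, $\theta\in[0,1)$ and $\delta\in(0,1)$, and an integer parameter $\Lambda\ge\max\{K,2/\gamma\}$. Put $x_\ell=\Lambda^\ell$ and $\rho_\ell=\gamma^\ell$ for $0\le\ell\le L$, and put $x_{-1}=0$.

\begin{itemize}
\item \emph{Attention span.} For $0\le\ell<L$, we have $B=x_\ell$ with probability $\rho_\ell-\rho_{\ell+1}$. With the remaining probability $\rho_L$, we have $B=x_L+Y$. Here $Y$ is a nonnegative integer with $\Pr[Y\ge y]=\theta^y$ for $y\ge1$, so that $\E[Y]=\theta/(1-\theta)$.
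\item \emph{Level products.} For $0\le\ell\le L$, there are $x_\ell$ products of level $\ell$. Each has price $1/\rho_\ell$. Its purchase probability is $1$ if $\ell=0$ and $K/x_\ell$ otherwise.
\item \emph{Long shots.} There are $m$ further products with purchase probability $\delta$, priced so that $v_i=(1-\theta)/\rho_L$.
\end{itemize}

\begin{lemma}\label{lem:inst}
This instance satisfies Assumption~\ref{as:beta} with $\beta=1/\rho_L$. Moreover,
\begin{align}
\CLV&\ge(1-\delta)^m\Big[(1-e^{-K})\big(L(1-\gamma)+1\big)+(1-\theta)\,\E[\min\{Y,m\}]\Big],\label{eq:clv}\\
\max_\sigma f(\sigma)&\le1+\frac{2LK}{\gamma\Lambda}+\frac{(1-\theta)\min\{m,x_L\}}{\rho_L}.\label{eq:alg}
\end{align}
\end{lemma}
\emph{Proof:} For $s<x_L$, the law of $B$ given $B>s$ is a mixture of values below $x_L$ and the law of $x_L+Y$. For $s\ge x_L$ with $G(s)>0$, memorylessness gives $\E[B-s\mid B>s]\le1+\E[Y]$. In both cases $\E[B-s\mid B>s]\le x_L+\E[Y]\le\mu/\rho_L$, which is the first claim.

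If $B=x_\ell$ with $\ell<L$, the clairvoyant shows all products of level $\ell$ and earns at least $(1-e^{-K})/\rho_\ell$. If $B=x_L+Y$, it shows $\min\{Y,m\}$ long shots and then all products of level $L$. This earns at least $(1-\delta)^m[(1-\theta)\min\{Y,m\}+1-e^{-K}]/\rho_L$. Taking expectations gives \eqref{eq:clv}.

To prove \eqref{eq:alg}, fix a ranking. Call a product of level $\ell$ \emph{early} if its position is at most $x_{\ell-1}$, and call a long shot early if its position is less than $x_L$. Early long shots contribute at most the last term of \eqref{eq:alg}. Since $\Pr[B\ge t]=\rho_j$ for $x_{j-1}<t\le x_j$, the early products of level $\ell\ge1$ contribute at most
\[
\frac{K}{x_\ell\rho_\ell}\sum_{j=0}^{\ell-1}x_j\rho_j=K\sum_{d=1}^{\ell}(\gamma\Lambda)^{-d}\le\frac{2K}{\gamma\Lambda}.
\]
The product of level $0$ is never early.

It remains to show that the other products contribute at most $1$. Let $w_t=1$ for $t\le x_L$ and $w_t=\theta^{t-x_L}$ for $t>x_L$. Both $\pi_t$ and $w_t$ are nonincreasing. If a product of level $\ell$ is at a position $t>x_{\ell-1}$, then $\Pr[B\ge t]\le\rho_\ell w_t$, so it contributes at most $(\pi_t-\pi_{t+1})w_t$. A long shot at a position $t\ge x_L$ contributes $\pi_tw_t(1-\theta)=\pi_t(w_t-w_{t+1})$. Each of these amounts is at most $\pi_tw_t-\pi_{t+1}w_{t+1}$. These differences are nonnegative, and their sum over all positions is at most $\pi_1w_1=1$. $\Box$

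\begin{theorem}\label{thm:tight}
For every $\beta\ge1$, the clairvoyance gap of the instances satisfying Assumption~\ref{as:beta} is exactly $2+\ln\beta$. The same holds within the basic model. For the basic model with IFR attention spans, the gap is exactly $2$.
\end{theorem}
\emph{Proof:} The upper bounds are Corollaries~\ref{cor:half} and~\ref{cor:poly}. For the lower bounds, fix $L$ and $\gamma$ in Lemma~\ref{lem:inst}. Take the limits $\delta\to0$, $m\to\infty$, $\theta\to1$, $\Lambda\to\infty$ and $K\to\infty$, in this order. The right side of \eqref{eq:alg} tends to $1$, and the right side of \eqref{eq:clv} tends to $L(1-\gamma)+2$.

For $\beta>1$, choose $\gamma=\beta^{-1/L}$. Then $1/\rho_L=\beta$, and $L(1-\gamma)\to\ln\beta$ as $L\to\infty$. For $\beta=1$, choose $L=0$. The span is then geometric, hence IFR, and we recover the lower bound $2$ of \citet{chen}.

These instances can also be given bounded spans. Replacing $B$ by $\min\{B,n\}$ changes no revenue, and it preserves both IFR and Assumption~\ref{as:beta}. $\Box$

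\section{Arbitrary Attention Spans}
In this section all costs equal $1$ and $B$ is an arbitrary random variable on $[M]$. Let $\Gamma_M$ be the clairvoyance gap of this class. Corollary~\ref{cor:poly} gives $\Gamma_M\le2+\ln M$. We improve this by cutting pieces out of many clairvoyant rankings and shifting them forward into one ranking.

\begin{theorem}\label{thm:M}
As $M\to\infty$, we have $\Gamma_M=(1+o(1))\dfrac{\ln M}{\ln\ln M}$. The same holds within the basic model.
\end{theorem}
\emph{Proof:} Write $y=\ln\ln M$, and assume that $M$ is large.

\emph{Lower bound.} In Lemma~\ref{lem:inst}, take $\theta=0$, $m=0$, $K=1/\gamma=y$, $\Lambda=\lceil y^2\ln M\rceil$ and $L=\lfloor\ln M/\ln\Lambda\rfloor$. Then $B\le M$ and $L=(1-o(1))\ln M/y$. By \eqref{eq:clv}, $\CLV\ge(1-o(1))L$. By \eqref{eq:alg}, every ranking earns at most $1+2L/\ln M=1+o(1)$.

\emph{Upper bound.} Let $W=\max_\sigma f(\sigma)$. Using a ranking that is optimal for span $x$ shows that
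\begin{equation}\label{eq:bestx}
\Pr[B\ge x]\,R^*(x)\le W\qquad\text{for every integer }x\ge1 .
\end{equation}
Fix an even integer $d\ge2$ and $\epsilon\in(0,1]$, and let $J=\lceil\log_dM\rceil$. Summation by parts gives
\[
\CLV=R^*(1)+\sum_{j=0}^{J-1}C_j,\qquad
C_j=\sum_{d^j<x\le d^{j+1}}\Pr[B\ge x]\,\big(R^*(x)-R^*(x-1)\big).
\]
A ranking of length at most $d^{j+1}$ can be cut into at most $d$ pieces of length at most $d^j$, and each piece earns at least as much when shifted to the front. Hence $R^*(d^{j+1})\le dR^*(d^j)$. Together with \eqref{eq:bestx} and $1-1/z\le\ln z$, this gives
\begin{equation}\label{eq:crude}
C_j\le W\sum_{d^j<x\le d^{j+1}}\ln\frac{R^*(x)}{R^*(x-1)}\le W\ln d .
\end{equation}
Put $p_j=\Pr[B\ge d^j]$ and $\Delta_j=R^*(d^{j+1})-R^*(d^j)$, so that $C_j\le p_j\Delta_j$. Call $j\in[J-1]$ \emph{heavy} if $p_j\Delta_j\ge(1+2\epsilon)W$. We claim that the number $H$ of heavy indices is less than $4d/\epsilon$.

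Let $\tau=(1+\epsilon)W$. We build a ranking $\widehat\sigma$ by appending one piece of length at most $d^j/2$ for each heavy $j$, in increasing order. When $j$ is reached, at most $\sum_{1\le i<j}d^i/2\le d^j/2$ products have been used. Delete the used products from a ranking of length at most $d^{j+1}$ that is optimal for span $d^{j+1}$. Deleting products never lowers the probability of viewing the remaining ones. It follows that the deleted products contributed at most $R^*(d^j)$, and that the remaining ranking has $V\ge\Delta_j$.

Cut the remaining ranking into at most $2d$ consecutive pieces of length at most $d^j/2$. Let $V_u$ and $Q_u$ be the revenue and the exit probability of piece $u$ when it is shown alone with unlimited patience. Put $\Pi_u=\prod_{u'<u}(1-Q_{u'})$. Since $\sum_u\Pi_uV_u\ge\Delta_j$ and $\sum_u\Pi_uQ_u\le1$,
\[
\sum_u\Pi_u\,(p_jV_u-\tau Q_u)\ge p_j\Delta_j-\tau\ge\epsilon W .
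\]
As $\Pi_u\le1$, some piece satisfies
\begin{equation}\label{eq:piece}
p_jV_u\ge\tau Q_u+\frac{\epsilon W}{2d}.
\end{equation}
Append this piece to $\widehat\sigma$. It ends by position $d^j$, so each of its products has reachability at least $p_j$.

Let $\Pi$ be the product of $1-q_i$ over all products $i$ of the final ranking $\widehat\sigma$. Multiply \eqref{eq:piece} for each appended piece by the probability that no earlier piece causes an exit. That probability is at least $\Pi$, so summing gives
\[
f(\widehat\sigma)\ge\tau(1-\Pi)+\Pi\,H\,\frac{\epsilon W}{2d}.
\]
If $H\ge4d/\epsilon$, the right side is at least $\tau(1-\Pi)+2W\Pi\ge\tau>W$. This contradicts the definition of $W$ and proves the claim.

We now use \eqref{eq:crude} for $j=0$ and for the heavy indices, and $C_j\le(1+2\epsilon)W$ for the others. Since $R^*(1)\le W$,
\[
\frac{\CLV}{W}\le1+(1+2\epsilon)\lceil\log_dM\rceil+\Big(1+\frac{4d}{\epsilon}\Big)\ln d .
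\]
Choose $\epsilon=1/y$ and $d=2\lceil\ln M/y^4\rceil$. Then $\ln d=(1-o(1))y$. The middle term is $(1+o(1))\ln M/y$, and the last term is $O(\ln M/y^2)$. $\Box$

\section{Conclusion}
Knowing the customer's patience is worth, in the worst case, a factor of exactly $2$ for IFR or NBUE budgets, exactly $2+\ln\beta$ under Assumption~\ref{as:beta}, and $(1+o(1))\ln M/\ln\ln M$ for arbitrary spans on $M$ positions. Our analysis uses the independence of purchase decisions across products. The exact gap for correlated purchase decisions remains to be determined.

\end{document}
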